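# ON THE OPTIMAL ACCURACY OF MONTE CARLO INTEGRATION ALONG LINES

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a $k$-dimensional integral with integrand $h(x)f(x)$, where $f$ is a density and $k\ge2$, can be estimated by examining $h$ on $n$ lines. Cost is measured by the number of lines, and no smoothness is assumed. For square-integrable $h$, the best worst-case error from $n$ points has order $n^{-1/2}$. We prove that the best worst-case error from $n$ lines has order
$$n^{-\frac12-\frac1{2(k-1)}},$$
provided that $f$ is at most a multiple of the multivariate Cauchy density and is bounded away from zero on some ball. The lines of the ordinary hit-and-run chain attain this rate, with weights that do not depend on $h$. The lower bound holds for every density and every adaptive method. We also find the optimal rate when $h$ has only a $p$th moment, $1<p<2$.

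Suppose that each line reports only the conditional expectation of $h$. Under the same conditions on $f$, one random direction with stratification still attains the optimal rate. A fixed finite set of directions, such as that of the Gibbs sampler, then does no better in order than points. For square-integrable $h$ and uniform densities on convex bodies, our upper and lower bounds differ by a factor polynomial in $k$.

**Keywords:** conditional expectation, control variates, Gibbs sampler, hit-and-run, minimax error, polynomial partitioning, stratified sampling, X-ray transform.

## 1 Introduction

Our subject is the estimation of $\theta=\int_{R^k}h(x)f(x)\,dx$, where $f$ is a density and $h$ is known only to have a finite moment. If $h$ is square integrable and is evaluated at $n$ points, no method has worst-case error of smaller order than $n^{-1/2}$ [Bakhvalov, 1959; Novak, 1988; Mathé, 1995]. Scrambled nets have error $o(n^{-1/2})$ for each fixed integrand [Owen, 1997], but not uniformly. Polynomial improvements, from stratification [Haber, 1966] or control functionals [Oates, Girolami and Chopin, 2017], require smoothness.

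The hit-and-run sampler [Bélisle, Romeijn and Smith, 1993] produces lines as well as points.

**Algorithm Hit-and-Run**

step 0. Take $X_0$ in the support of $f$, and put $i=0$.

step 1. Draw a uniform unit vector $d_i$, and let $L_i$ be the line through $X_i$ with direction $d_i$.

step 2. Draw $X_{i+1}$ from the density on $L_i$ proportional to $f$.

step 3. Increase $i$ by one and return to step 1.

Our starting point is Schmeiser and Chen [1991], who treat unbounded regions and integrands. They propose integrating $h$ along each line, since a one-dimensional integral is comparatively easy. They also propose stratifying the directions and using adaptive control variates. How much such devices can achieve is left open.

Later work shows when conditional expectations reduce variance [Liu, Wong and Kong, 1994; Robert and Roberts, 2021]. Other work bounds the dependence of hit-and-run on the dimension [Lovász and Vempala, 2006; Rudolf, 2012; Kook and Vempala, 2026]. For integration, these results concern the coefficient of $n^{-1/2}$.

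We show that lines change the exponent. Under the two conditions on $f$ in the abstract, $n$ lines are worth $n^{k/(k-1)}$ points, up to constants that depend on $f$ and $k$. The results have three parts.

(a) No method that sees $h$ only on $n$ lines has a better exponent, whatever the density.

(b) Hit-and-run attains this exponent without any change to the chain. Only the estimator is changed.

(c) If only conditional expectations are reported, random directions attain the exponent and finitely many fixed directions do not.

The closest earlier results use lines to smooth integrands that already have some regularity. They include line grids in stereology [Janáček, 2006], line sampling in computer graphics [Singh, Miller and Jarosz, 2017], and preintegration [Griewank *et al.*, 2018]. The fact that integration along a random direction gains half a derivative is classical [Natterer, 1986]. Result (b) is in the spirit of Krieg and Sonnleitner [2024], who study when random points are optimal for Sobolev classes. We know of no earlier determination of the optimal error from lines under a moment condition alone.

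Section 2 defines the methods and states the optimal rates. Section 3 proves the lower bound, and Section 4 constructs the hit-and-run estimator. Sections 5 and 6 treat stratified random directions and fixed directions, respectively. Section 7 discusses the scope of the results.

## 2 Line Methods and Their Optimal Errors

Throughout, $k\ge2$, and $f$ and $h$ are Borel functions defined everywhere. For $1<p\le\infty$, let $\|h\|_p$ be the norm in $L^p(f\,dx)$. Norms with respect to Lebesgue measure are written $\|\cdot\|_{L^p}$. Put
$$p_*=\min(p,2),\qquad \gamma=1-\frac1{p_*},\qquad \beta=\frac{k}{k-1}.$$
Integrals over a line are with respect to length. Unless called absolute, the constants $C$ and $c$ may depend on $k$, $p$, $f$ and the permitted directions. They never depend on $n$ or $h$.

A *line method* with direction set $D$ chooses at most $n$ lines with directions in $D$ and returns an estimate $\hat\theta$. It may be randomized, adaptive and nonlinear, and it may use complete knowledge of $f$. After choosing a line $L$, it receives one of two kinds of information.

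- *Full information:* the restriction of $h$ to $L$.
- *Conditional information:* the number $E(h\mid L)=\int_Lhf\big/\int_Lf$, taken to be zero when undefined.

The second kind is what Algorithm 2 of Schmeiser and Chen [1991] computes when the line is sampled exactly. Let $R_n^{\rm full}(D)$ and $R_n^{\rm cond}(D)$ be the corresponding values of
$$\inf_{\text{methods}}\ \sup_{\|h\|_p\le1}\ \big(E|\hat\theta-\theta|^{p_*}\big)^{1/p_*}.$$
We omit $D$ when all directions are allowed. Clearly $R_n^{\rm full}(D)\le R_n^{\rm cond}(D)$.

We use two conditions on the density.

**(A)** $f(x)\le A(1+|x|)^{-(k+1)}$ for every $x$.

**(B)** $f(x)\ge a>0$ for every $x$ in some open ball $B$.

They hold for every log-concave density and for every multivariate $t$ density with at least one degree of freedom. They allow discontinuities, many modes and disconnected support.

**Theorem 2.1** *Assume (A) and (B). Up to constant factors, the optimal errors are as follows.*

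| Directions | $R_n^{\rm cond}$ | $R_n^{\rm full}$ |
|---|---|---|
| all | $n^{-\beta\gamma}$ | $n^{-\beta\gamma}$ |
| a fixed finite set spanning $R^k$ | $n^{-\gamma}$ | $n^{-\beta\gamma}$ |

**Proof:** Combine Theorems 3.1, 5.1, 6.1 and 6.2. ■

Theorem 4.1 adds that the lines of hit-and-run attain the rate $n^{-\beta\gamma}$.

Two standard tools are needed. First, suppose that an estimator is linear in $h$ and satisfies
$$E|\hat\theta-\theta|\le C\|h\|_1,\qquad \big(E|\hat\theta-\theta|^2\big)^{1/2}\le CN^{-1/2}\|h\|_2. \tag{2.1}$$
Then its error is at most $CN^{-\gamma}\|h\|_p$ for every $p$. For $p<2$ this is the Riesz–Thorin theorem, and for $p>2$ it follows from $\|h\|_2\le\|h\|_p$. In particular, the mean of $n$ independent observations has error at most $2n^{-\gamma}\|h\|_p$.

Second, write $\hat G(\xi)=\int G(x)e^{-2\pi i x\cdot\xi}dx$. For a unit vector $d$ and $y\in d^\perp$, let
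$$T_dG(y)=\int G(y+td)\,dt.$$
Let $dL$ be the measure on lines under which $d$ is uniform on the unit sphere and $y$ has Lebesgue measure on $d^\perp$. Let $s_k$ be the area of the unit sphere in $R^k$, and put $b_k=s_{k-1}/s_k$. Then $b_k\le\sqrt k$.

**Lemma 2.1** *If $G\in L^2$ has bounded support and $d$ is uniform, then*
$$\int\Big|\int_LG\Big|^2dL=b_k\int\frac{|\hat G(\xi)|^2}{|\xi|}\,d\xi,\qquad E\int_{d^\perp}|\xi|\,|\widehat{T_dG}(\xi)|^2d\xi=b_k\|G\|_{L^2}^2. \tag{2.2}$$

**Proof:** By Fubini's theorem, $\widehat{T_dG}$ is the restriction of $\hat G$ to $d^\perp$. For $v\ge0$, polar coordinates give $E\int_{d^\perp}v=b_k\int v(\xi)|\xi|^{-1}d\xi$. Both identities now follow from Plancherel's theorem. ■

## 3 A Lower Bound for Every Density

We begin with the classical argument of Bakhvalov [1959].

**Lemma 3.1** *Let $S_1,\dots,S_M$ be disjoint sets, each of probability $1/M$. Suppose that a method, when applied to $h=\sum_ic_iI_{S_i}$, can be carried out by adaptively inspecting at most $M/2$ of the coefficients. Then*
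$$\sup_{\|h\|_p\le1}E|\hat\theta-\theta|\ge\tfrac13M^{-\gamma}.$$

**Proof:** For $p\ge2$, let the $c_i$ be independent random signs. Given everything the method has seen, $m\ge M/2$ of the signs remain independent and symmetric. Their sum $S$ satisfies, for every $t$,
$$E|S-t|\ge E|S|\ge (ES^2)^{3/2}(ES^4)^{-1/2}\ge\sqrt{m/3}.$$
Dividing by $M$ gives the bound.

For $p<2$, take $h=\pm M^{1/p}I_{S_i}$ with a random sign and a uniform index $i$. With probability at least $1/2$, the run of the method on the zero function does not inspect $c_i$. On that event the output does not depend on the sign, so the average error is at least $M^{1/p-1}$. ■

We need cells of equal probability, few of which meet any one line. The polynomial partition of Guth and Katz [2015] supplies them for an arbitrary density. We repeat the construction to obtain the dependence on $k$.

**Lemma 3.2** *For every density $f$ and integer $s\ge1$, there are $2^s$ disjoint sets of probability $2^{-s}$ such that no line meets more than $2\min(k,s)^2\,2^{s/k}$ of them.*

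**Proof:** The theorem of Stone and Tukey [1942] implies that any collection of fewer than $\binom{k+m}{k}$ finite absolutely continuous measures on $R^k$ can be simultaneously bisected by a nonzero polynomial of degree at most $m$. Since $\binom{k+m}{k}\ge(1+m/k)^k$, the degree
$$m_j=\lfloor k(2^{j/k}-1)\rfloor+1$$
suffices for $2^j$ measures.

For $j=0,\dots,s-1$, bisect all $2^j$ current cells by one such polynomial. Each final cell is the set on which the $s$ polynomials have a prescribed pattern of strict signs.

A line on which one of the polynomials vanishes identically meets no cell. Any other line contains at most $\sum m_j$ roots, and so meets at most $1+\sum m_j$ cells. From $m_j\le k2^{j/k}$ we get
$$1+\sum_{j<s}m_j\le1+\frac{k^2(2^{s/k}-1)}{\log2}\le2k^22^{s/k}.$$
From $m_j\le1+j2^{j/k}\le s2^{s/k}$ we get the bound $2s^22^{s/k}$. ■

**Theorem 3.1** *For every density $f$, every $k\ge2$ and every $n\ge1$,*
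$$R_n^{\rm full}\ge\tfrac13\big(128\,\ell^2n^{\beta}\big)^{-\gamma},\qquad \ell=\min\{k,\ C\log(n+1)\}, \tag{3.1}$$
*where $C$ is an absolute constant.*

**Proof:** Let $s$ be the least positive integer with
$$2^{s/\beta}\ge4n\min(k,s)^2,$$
and put $M=2^s$. Any $n$ lines meet at most $M/2$ of the cells in Lemma 3.2. Hence Lemma 3.1 applies.

We have $s\ge2$, and minimality gives $(M/2)^{1/\beta}<4n\min(k,s)^2$. Since $\beta\le2$, it follows that $s\le C\log(n+1)$. Since $(4k^2)^{1/(k-1)}\le16$, it also follows that $M\le128\min(k,s)^2n^\beta$. ■

## 4 Reweighted Hit-and-Run Sampling

Lemmas 4.1 and 4.2 treat independent lines and integrands supported in the cube $[-1,1]^k$. Theorem 4.1 then passes to the Markov chain and to unbounded regions.

Call a random line *regular* if it joins two random points whose joint law has a density bounded away from zero on $B'\times B'$, for some ball $B'$. Fix a smooth, compactly supported $\chi\ge0$ that equals one on the cube. For a measure $\mu$, write $\mu(G)=\int G\,d\mu$. Constants in the next two lemmas may depend on the law of the line.

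**Lemma 4.1** *A regular random line $L$ carries a nonnegative measure $\mu_L$, with a continuous, compactly supported density with respect to length, such that for every complex $G\in L^2$,*
$$E\mu_L(G)=\int G\chi\,dx,\qquad E|\mu_L(G)|^2\le C_0\int\frac{|\hat G(\xi)|^2}{|\xi|}\,d\xi. \tag{4.1}$$

**Proof:** See Appendix A. ■

By (4.1), high frequencies contribute little variance. To deal with the low frequencies, we let each group of lines estimate the low-frequency error of the preceding group. Repeated estimation of a residual goes back to Halton [1962], and Krieg [2019] uses groups of geometrically varying size for approximation from points. Here the residual is that of the quadrature measure itself, so it can be computed without looking at the integrand.

**Algorithm 1** (weights for $n$ independent copies of a regular line)

step 0. Let $J$ be the largest integer with $2^{J+1}-1\le n$. Form disjoint groups of $n_j=2^{J-j}$ lines, for $j=0,\dots,J$. Let $\mu_j$ be the average of $\mu_L$ over group $j$. Put $w_0=1$ and $j=0$.

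step 1. Let $V_j$ be the ball about the origin for which
$$\frac{C_0}{n_j}\int_{V_j}\frac{d\xi}{|\xi|}=\frac18, \tag{4.2}$$
and define $\varphi_j$ by $\hat\varphi_j=I_{V_j}$.

step 2. Form the signed measure $\eta_j=w_j\,(\chi\,dx-\mu_j)$, and put $w_{j+1}=\varphi_j*\eta_j$.

step 3. If $j<J$, increase $j$ by one and return to step 1. Otherwise return $Q=\sum_{j=0}^Jw_j\mu_j$.

Each $\varphi_j$ is real, even, bounded, continuous and square integrable. By induction, each $\eta_j$ is a finite measure, and each $w_{j+1}$ is bounded, continuous and square integrable. Equation (4.2) gives ${\rm vol}(V_j)=c\,n_j^\beta$.

**Lemma 4.2** *For every integrable $F$ supported in $[-1,1]^k$,*
$$EQ(F)=\int F,\qquad E|Q(F)|\le C\|F\|_{L^1},\qquad E\Big|Q(F)-\int F\Big|^2\le Cn^{-\beta}\|F\|_{L^2}^2.$$

**Proof:** Define nonrandom functions by
$$u_0(\xi)=\frac{C_0}{n_0|\xi|},\qquad u_{j+1}(\xi)=\frac{C_0}{n_{j+1}}\int_{V_j}\frac{u_j(\zeta)}{|\xi-\zeta|}\,d\zeta.$$
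We claim that, for every complex $G\in L^2$ and $0\le j\le J$,
$$E|\eta_j(G)|^2\le\int|\hat G|^2u_j, \tag{4.3}$$
$$E\Big|\int Gw_{j+1}\Big|^2\le\int_{V_j}|\hat G|^2u_j. \tag{4.4}$$

For $j=0$, (4.3) follows from (4.1) and independence. For any $j$, (4.3) implies (4.4), because $\int Gw_{j+1}=\eta_j(\varphi_j*G)$.

Now assume (4.4) for some $j<J$. Given groups $0,\dots,j$, the variable $\eta_{j+1}(G)$ is a centered average of $n_{j+1}$ independent terms. Hence (4.1) gives
$$E|\eta_{j+1}(G)|^2\le\frac{C_0}{n_{j+1}}\int\frac{E\,|\widehat{w_{j+1}G}(\xi)|^2}{|\xi|}\,d\xi.$$
Applying (4.4) to $G(x)e^{-2\pi ix\cdot\xi}$ bounds the numerator by $\int_{V_j}|\hat G(\xi+\zeta)|^2u_j(\zeta)\,d\zeta$. A change of variables gives (4.3) for $j+1$. This proves the claim.

We next estimate $u_j$. Among balls of a given radius, the integral of $1/|\xi|$ is largest for the centered one. Thus (4.2) and induction give
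$$\int_{V_j}u_j\le8^{-(j+1)}. \tag{4.5}$$
The convolution of two nonnegative, radially nonincreasing functions is radially nonincreasing. This is clear for indicators of centered balls, and the general case follows by superposition. Hence every $u_j$ is radially nonincreasing. Outside $V_j$ it is therefore at most its average over $V_j$:
$$\sup_{\xi\notin V_j}u_j(\xi)\le\frac{8^{-(j+1)}}{{\rm vol}(V_j)}\le C\,8^{-j}2^{j\beta}n^{-\beta}\le C\,2^{-j}n^{-\beta}. \tag{4.6}$$

Let $F\in L^2$. Since $\chi=1$ on the support of $F$,
$$\int Fw_j=\mu_j(w_jF)+\eta_j(F-\varphi_j*F)+\int Fw_{j+1}.$$
Summing over $j$ yields
$$\int F-Q(F)=\sum_{j=0}^J\eta_j(F-\varphi_j*F)+\int Fw_{J+1}. \tag{4.7}$$
The Fourier transform of $F-\varphi_j*F$ vanishes on $V_j$ and equals $\hat F$ elsewhere. By (4.3) and (4.6), the $j$th term of the sum has second moment at most $C2^{-j}n^{-\beta}\|F\|_{L^2}^2$. By (4.4) and (4.5), the last term has second moment at most
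$$8^{-(J+1)}\|F\|_{L^1}^2\le Cn^{-3}\|F\|_{L^2}^2.$$
Minkowski's inequality gives the mean-square bound.

Finally, apply (4.3) to $\varphi_j(x-\cdot)$. With (4.5), this gives $Ew_j(x)^2\le8^{-j}$ for all $x$ and $j$. Moreover, $Ew_j(x)=0$ for $j\ge1$, and $\mu_j$ is independent of $w_j$ with mean measure $\chi\,dx$. Therefore, for integrable $F$,
$$E|\mu_j(w_jF)|\le8^{-j/2}\|F\|_{L^1},\qquad E\mu_j(w_jF)=\int F\,Ew_j.$$
These relations give the other two assertions. ■

**Theorem 4.1** *Assume (A) and (B), and start Algorithm Hit-and-Run at any point of $B$. There are random times $t_1<t_2<\cdots$ such that $t_n/n$ converges almost surely to a finite constant. For each $n$ there are weight functions $W_1,\dots,W_n$ such that*
$$\hat\theta_n(h)=\sum_{i=1}^n\int_{L_{t_i}}W_i\,h\,f \tag{4.8}$$
*is unbiased and satisfies, for every $1<p\le\infty$,*
$$\big(E|\hat\theta_n(h)-\theta|^{p_*}\big)^{1/p_*}\le Cn^{-\beta\gamma}\|h\|_p. \tag{4.9}$$
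*Neither the times nor the weights depend on $h$ or $p$.*

**Proof:** We first select independent lines, by a regeneration device of the kind used by Mykland, Tierney and Yu [1995].

Let $Z(x,y)$ be the integral of $f$ over the line through $x$ and $y$. By (A), $Z\le2A/k\le A$. From a point $x\in B$, the transition density is
$$\frac{2f(y)}{s_k\,|y-x|^{k-1}Z(x,y)} \tag{4.10}$$
[Schmeiser and Chen, 1991, Theorem 3.1].

We mark times recursively, leaving time zero unmarked. Call time $i$ *eligible* if $X_i\in B$ and $i$ is unmarked. If $i$ is eligible and $X_{i+1}\in B$, mark time $i+1$ with probability
$$\kappa\,|X_{i+1}-X_i|^{k-1}\frac{Z(X_i,X_{i+1})}{f(X_{i+1})},\qquad \kappa=\frac{a}{A\,({\rm diam}\,B)^{k-1}}. \tag{4.11}$$
This probability is at most one. Let $t_1,t_2,\dots$ be the marked times.

Condition on the history at an eligible time $i$, before $d_i$ is drawn. Because $i$ is unmarked, this history contains the lines of all earlier marked times. By (4.10) and (4.11), time $i+1$ is marked with the constant probability $\varepsilon=2\kappa\,{\rm vol}(B)/s_k$. Given that it is marked, $X_{i+1}$ is uniform on $B$ and $d_{i+1}$ is an independent uniform direction.

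The chain is $f$-irreducible, and the law of $X_1$ is absolutely continuous with respect to $f\,dx$. By the ergodic theorem [Schmeiser and Chen, 1991, Theorem 4.3; Tierney, 1994], visits to $B$ have limiting frequency $\int_Bf>0$. Each visit is either eligible or marked, and the ratio of marked to eligible times tends to $\varepsilon$. Hence
$$t_n/n\longrightarrow(1+\varepsilon)\Big/\Big(\varepsilon\int_Bf\Big)\quad a.s.$$

The lines $L_{t_1},L_{t_2},\dots$ are therefore independent. Each passes through a uniform point $X$ of $B$ in a uniform direction $d$. Such a line is regular: take the second point to be $X+td$, with $t$ uniform on $(0,{\rm diam}\,B)$.

We now reduce $R^k$ to the cube by maps that preserve lines. Partition $R^k$ into $S_0=[-1,1]^k$ and Borel sets $S_1,\dots,S_k$, where $|x_r|=\max_j|x_j|>1$ on $S_r$. Let $\Phi_0$ be the identity. For $r\ge1$, let
$$\Phi_r(x)=\frac1{x_r}(x_1,\dots,x_{r-1},1,x_{r+1},\dots,x_k).$$
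This is a smooth involution of $\{x_r\ne0\}$ with absolute Jacobian $|x_r|^{-(k+1)}$, and it maps $S_r$ into the cube. Being projective, it maps almost every line onto a line, apart from a single point. It preserves regularity, as one sees by applying it to the two defining points.

Let $F_r$ be the density of the image of the signed measure $hfI_{S_r}\,dx$ under $\Phi_r$. Then $F_r$ is supported in the cube, and $\theta=\sum_{r=0}^k\int F_r$. Since $f\le A$ and $f(x)|x_r|^{k+1}\le A$,
$$\|F_r\|_{L^1}\le\|h\|_1,\qquad \|F_r\|_{L^2}^2\le A\|h\|_2^2.$$

Apply Algorithm 1 to the images of $L_{t_1},\dots,L_{t_n}$ under $\Phi_r$, obtaining $Q_r$. Put $\hat\theta_n(h)=\sum_rQ_r(F_r)$. Changing variables on each line puts this estimator in the form (4.8). By Lemma 4.2, it is unbiased and satisfies (2.1) with $N=n^\beta$. ■

Given $B$ and $\kappa$, the construction uses $f$ only through the ratio in (4.11). The normalizing constant can therefore be unknown, as it usually is for a posterior density.

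**Corollary 4.1** *Under the conditions of Theorem 4.1, the ratio $\tilde\theta_n=\hat\theta_n(h)/\hat\theta_n(1)$ can be computed from any positive multiple of $f$. For every $u>0$,*
$$P\big(|\tilde\theta_n-\theta|>u\,n^{-\beta\gamma}\|h-\theta\|_p\big)\le Cu^{-p_*}+Cn^{-\beta}.$$

**Proof:** The probability that $\hat\theta_n(1)<1/2$ is at most $Cn^{-\beta}$. Otherwise $|\tilde\theta_n-\theta|\le2|\hat\theta_n(h-\theta)|$. Apply (4.9) and Markov's inequality. ■

Lines improve on points even without (A) and (B).

**Corollary 4.2** *For every density $f$, $R_n^{\rm full}=o(n^{-\gamma})$.*

**Proof:** Let $U=\{x:|x|\le t,\ f(x)\le t\}$, and let $\delta$ be the probability of its complement. Apply Lemma 4.2, after rescaling, to $hfI_U$, using $\lfloor n/2\rfloor$ independent regular lines. The error is at most $C(t)n^{-\beta\gamma}\|h\|_p$.

If $\delta>0$, estimate the rest of the integral from $\lfloor n/2\rfloor$ points drawn from $f$ conditioned on the complement of $U$. Each point costs one line, and the error is at most $C\delta^\gamma n^{-\gamma}\|h\|_p$. Let $n\to\infty$ and then $t\to\infty$. ■

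## 5 Random-Direction Stratified Sampling

The weights in (4.8) vary along each line. If we may choose the lines, conditional expectations suffice. The method below combines the stratification of Haber [1966] with Lemma 2.1.

**Algorithm 2**

step 0. Draw one uniform unit vector $d$.

step 1. Choose finitely many nonoverlapping cubes $S$ in $d^\perp$.

step 2. Independently for each $S$, draw $y_S$ uniformly from $S$. Let $L_S$ be the line through $y_S$ with direction $d$.

step 3. Return $\hat\theta=\sum_S{\rm vol}(S)\,\big(\int_{L_S}f\big)\,E(h\mid L_S)$.

Thus $\hat\theta=H(hf)$, where $H(F)=\sum_S{\rm vol}(S)\,T_dF(y_S)$.

**Lemma 5.1** *Let $F\in L^2$ have bounded support. Suppose that, for every $d$, the function $T_dF$ vanishes on each chosen cube with side greater than $s$. Then*
$$E\,{\rm Var}\big(H(F)\mid d\big)\le8b_ks^k\|F\|_{L^2}^2.$$

**Proof:** Put $g=T_dF$, and let $g_S$ be its mean on $S$. The conditional variance is at most $s^{k-1}\sum\int_S|g-g_S|^2$, where the sum is over cubes with side at most $s$.

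Split $g$ into its frequencies $|\xi|\le1/s$ and $|\xi|>1/s$. To the first part apply the Poincaré inequality on a cube, whose constant is at most $(s/\pi)^2$. Bound the second part by its $L^2$ norm. This gives
$$\sum\int_S|g-g_S|^2\le8s^2\int_{|\xi|\le1/s}|\xi|^2|\hat g|^2+2\int_{|\xi|>1/s}|\hat g|^2\le8s\int|\xi|\,|\hat g|^2.$$
Average over $d$ and use (2.2). ■

**Theorem 5.1** *Under (A), $R_n^{\rm cond}\le Cn^{-\beta\gamma}$.*

**Proof:** Fix an integer $m\ge1$, and put $J=\lceil2k\log_2m\rceil$ and $m_j=\lceil m2^{-j/(2k)}\rceil$. In orthonormal coordinates on $d^\perp$, let $U_j=[-2^j,2^j]^{k-1}$ for $j\ge0$, and let $U_{-1}$ be empty. For $0\le j\le J$, tile $U_j\setminus U_{j-1}$ by cubes of side $2^{j-1}/m_j$. Since $m_j\le3m2^{-j/(2k)}$ in this range, the number of lines is at most
$$\sum_{j=0}^J(4m_j)^{k-1}\le Cm^{k-1}.$$

Write $hf=\sum_{j\ge0}F_j$, where $F_0$ is supported in $|x|\le1$ and $F_j$ in $2^{j-1}<|x|\le2^j$. By (A),
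$$\|F_j\|_{L^2}^2\le C2^{-j(k+1)}\|h\|_2^2.$$
The function $T_dF_j$ vanishes outside $U_j$, and every chosen cube in $U_j$ has side at most $2^{j(1+1/(2k))}/m$. Lemma 5.1 gives
$$E\,{\rm Var}\big(H(F_j)\mid d\big)\le Cm^{-k}2^{-j/2}\|h\|_2^2.$$
The square roots of these bounds are summable over $j$.

Given $d$, the bias is at most
$$\int_{|x|>2^J}|h|f\le C2^{-J/2}\|h\|_2\le Cm^{-k}\|h\|_2.$$
Also $E|\hat\theta|\le\|h\|_1$. Thus (2.1) holds with $N=m^k$. Take $m$ of order $n^{1/(k-1)}$. For bounded $n$, the estimate zero suffices. ■

For convex bodies, all constants can be made polynomial in the dimension.

**Theorem 5.2** *Let $f$ be uniform on a convex body $K\subset R^k$, and let $p=2$. For all $k\ge2$ and $n\ge1$,*
$$\frac{n^{-\beta}}{1152\,k^2}\le(R_n^{\rm full})^2\le(R_n^{\rm cond})^2\le60\,k^{5/2}n^{-\beta}.$$

**Proof:** The lower bound is Theorem 3.1. If $n^{1/(k-1)}<2ek^{5/2}$, take random lines through independent uniform points of $K$ and average the conditional expectations. The mean-square error is at most $1/n$, which proves the upper bound in this case.

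Now suppose that $n^{1/(k-1)}\ge2ek^{5/2}$. The problem is affine invariant. By the theorem of John [1948], we may assume that $K$ contains the unit ball and lies in the concentric ball of radius $k$. The surface area of $K$ is then at most $k\,{\rm vol}(K)$. The largest volume $v$ of a projection of $K$ onto a hyperplane therefore satisfies
$$v\le\tfrac k2{\rm vol}(K),\qquad v\le(2k)^{k-1}.$$

Put $s=(ev/n)^{1/(k-1)}\le2ek\,n^{-1/(k-1)}$. In Algorithm 2, use those cubes of a grid of side $s$ that meet the projection of $K$. Their diameter is at most $1/k$, so they lie in the projection dilated by $1+1/k$. Hence there are at most $ev/s^{k-1}=n$ of them.

The estimator is unbiased given $d$. By Lemma 5.1, its variance for $\|h\|_2\le1$ is at most
$$8\sqrt k\,s^k/{\rm vol}(K)\le8e^2k^{5/2}n^{-\beta}\le 60\,k^{5/2}n^{-\beta}.$$
■

## 6 Fixed-Direction Sampling

The random direction in Algorithm 2 cannot be replaced by any fixed finite set. We construct integrands for which every permitted line reveals only one value of a function of one variable.

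**Theorem 6.1** *Assume (B), and let $D$ be finite and nonempty. Then*
$$cn^{-\gamma}\le R_n^{\rm cond}(D)\le2n^{-\gamma}.$$

**Proof:** For the upper bound, average $E(h\mid L)$ over parallel lines through $n$ independent points drawn from $f$.

For the lower bound, we may take $D=\{d_1,\dots,d_r\}$, with $r\ge2$ and no two directions parallel. Choose $\xi_l\perp d_l$ with $\xi_l\cdot d_j\ne0$ for $j\ne l$. Let $\psi$ be the convolution of a smooth, compactly supported probability density with the uniform distributions on all the segments
$$\big[\,0,\ d_j/|\xi_l\cdot d_j|\,\big],\qquad j\ne l.$$
By taking the $\xi_l$ long, we can arrange that $\psi$ is supported in $B$.

Let $\sigma$ be a bounded Borel function with period one and mean $\bar\sigma$, and put $\sigma_l(x)=\sigma(\xi_l\cdot x)$. Let $L$ have direction $d_j$. For $l\ne j$, the average of $\sigma_l$ over any translate of the segment indexed by $(j,l)$ is $\bar\sigma$. That segment is a convolution factor of $\psi$, so
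$$\int_L\psi\,(\sigma_l-\bar\sigma)=0,\qquad l\ne j. \tag{6.1}$$

Define $h=0$ outside $B$. On $B$, put
$$h=\frac\psi f\Big(\bar\sigma+\sum_{l=1}^r(\sigma_l-\bar\sigma)\Big).$$
By (B), $\|h\|_p\le C\|\sigma\|_{L^p(0,1)}$. By (6.1) and Fubini's theorem, $\theta=\bar\sigma$. If $L$ passes through $y$ with direction $d_j$, then $\sigma_j$ is constant on $L$, and (6.1) gives
$$\int_Lhf=\sigma(\xi_j\cdot y)\int_L\psi.$$

Thus a method using $n$ conditional expectations estimates $\bar\sigma$ from $n$ values of $\sigma$. Apply Lemma 3.1 to $M=2n$ equal subintervals of $[0,1)$. ■

The obstruction disappears under full information.

**Theorem 6.2** *Assume (A), and let $D$ span $R^k$. Then $R_n^{\rm full}(D)\le Cn^{-\beta\gamma}$.*

**Proof:** See Appendix B. ■

## 7 Discussion

Under (A) and (B), the optimal root-mean-square error for square-integrable $h$ has order $n^{-1}$ in two dimensions, $n^{-3/4}$ in three, and $n^{-2/3}$ in four. Each variance-reduction idea of Schmeiser and Chen [1991] has a counterpart in reaching it. Integration along a random direction damps the high frequencies of the integrand. Stratification, or the sequence of control variates in Algorithm 1, then removes the error at low frequencies.

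We have counted lines, not arithmetic operations. This measure of cost suits problems in which line integrals have closed forms, or in which setting up a line is the main expense. If each line integral is instead computed from separately charged evaluations of $h$, the classical lower bound applies to the total number of evaluations.

The gain decreases with the dimension, and Theorem 3.1 shows that this is unavoidable. When $k-1\ge\log n$, no line method reduces the worst-case mean-square error below that of $n$ independent points by more than a factor of order $\log^2(n+1)$. This holds for every density. The constants in Theorem 4.1 depend on $f$ and may grow rapidly with $k$. We claim polynomial dependence only in Theorems 3.1 and 5.2.

Two questions remain open. One is the optimal rate from conditional expectations when the direction set is infinite but is not the whole sphere. The other is the best rate obtainable from the conditional expectations of an unmodified hit-and-run chain, without weights that vary along the lines.

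## Appendix A: Proof of Lemma 4.1

Let $g$ be the joint density of the two points that define $L$. By polar coordinates, $L$ has the density
$$\rho(L)=\frac{s_k}2\int_L\int_Lg(x,x')\,|x-x'|^{k-1}$$
with respect to $dL$. Let $B'$ have center $x_0$ and radius $2r$. Then $\rho(L)\ge c>0$ whenever $L$ passes within distance $r$ of $x_0$.

Choose a smooth function $\psi:R\to[0,1]$ that is positive on $[0,r^2)$ and zero on $[r^2,\infty)$. Write $\psi(L)=\psi({\rm dist}(x_0,L)^2)$. With $d$ uniform, put
$$\omega(x)=E\,\psi\big(|x-x_0|^2-((x-x_0)\cdot d)^2\big).$$
This is the mean of $\psi(L)$ over the lines through $x$. It is smooth and positive everywhere. Hence $m=\chi/\omega$ is smooth and compactly supported. Define
$$\mu_L(G)=\frac{\psi(L)}{\rho(L)}\int_LGm.$$

Fubini's theorem gives $E\mu_L(G)=\int Gm\omega=\int G\chi$. Lemma 2.1 gives
$$E|\mu_L(G)|^2\le\frac1c\int\Big|\int_LGm\Big|^2dL=\frac{b_k}c\int\frac{|\hat m*\hat G|^2(\xi)}{|\xi|}\,d\xi.$$
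By the Cauchy–Schwarz inequality, $|\hat m*\hat G|^2\le\|\hat m\|_{L^1}\,(|\hat m|*|\hat G|^2)$. It remains to show that
$$\int\frac{|\hat m(\xi-\zeta)|}{|\xi|}\,d\xi\le\frac C{|\zeta|}. \tag{A.1}$$

The region $|\xi|\ge|\zeta|/2$ contributes at most $2\|\hat m\|_{L^1}/|\zeta|$. On the remaining region, $|\hat m(\xi-\zeta)|\le C|\zeta|^{-k}$, and the integral of $1/|\xi|$ is $C|\zeta|^{k-1}$. This proves (A.1). ■

## Appendix B: Proof of Theorem 6.2

We use a randomized sparse grid [Smolyak, 1963; Gnewuch and Wnuk, 2020]. Its index set is chosen so that the grid lies on few lines and no logarithmic factor appears.

A linear change of variables preserves (A), with a new constant. We may therefore assume that $D$ contains the coordinate directions. Let $\pi$ be the product density proportional to $\prod_i(1+|x_i|)^{-(k+1)/k}$. Then $f\le C\pi$. Hence $g=hf/\pi$ has mean $\theta$ under $\pi$, and its $L^{p_*}(\pi)$ norm is at most $C\|h\|_p$.

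For each coordinate $i$, draw an independent sequence from the $i$th marginal of $\pi$. Let $P_{i,l}$ be the empirical measure of its first $2^l$ terms. Put $\Delta_{i,0}=P_{i,0}$ and $\Delta_{i,l}=P_{i,l}-P_{i,l-1}$. As a map from functions to random variables, $\Delta_{i,l}$ has $L^1$ norm at most one and $L^2$ norm at most $2^{-l/2}$.

For a vector $l=(l_1,\dots,l_k)$ of nonnegative integers, put $|l|=\sum l_i$ and $\Delta_l=\bigotimes_i\Delta_{i,l_i}$. Applying these bounds one coordinate at a time and interpolating gives
$$\big(E|\Delta_l(g)|^{p_*}\big)^{1/p_*}\le C2^{-\gamma|l|}\|h\|_p. \tag{B.1}$$
The series $\sum_l\Delta_l(g)$ thus converges absolutely in $L^{p_*}$. Its partial sums over cubes of indices are averages of $g$ over product grids, so its sum is $\theta$.

Let $u(l)=k\max_il_i-|l|$, which lies between $0$ and $(k-1)|l|$. At most $(u+1)^k$ vectors $l$ have given values of $|l|$ and $u(l)=u$. For an integer $t\ge0$, put
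$$\Lambda=\Big\{l:\ |l|\le kt+\frac{u(l)}{2(k-1)}\Big\},\qquad \hat\theta=\sum_{l\in\Lambda}\Delta_l(g).$$
The set $\Lambda$ is finite.

The support of $\Delta_l$ lies on $2^{|l|-\max_il_i}=2^{((k-1)|l|-u(l))/k}$ coordinate lines. Summing first over $|l|$, the total number of lines is at most
$$C\sum_{u\ge0}(u+1)^k\,2^{(k-1)t-u/(2k)}\le C2^{(k-1)t}.$$
By (B.1), the error is at most
$$C\|h\|_p\sum_{u\ge0}(u+1)^k\,2^{-\gamma kt-\gamma u/(2(k-1))}\le C2^{-\gamma kt}\|h\|_p.$$
Choose $2^{(k-1)t}$ of order $n$. ■
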